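\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\CC}{\mathcal C}
\newcommand{\II}{\mathbb I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\oK}{\overline K}
\newcommand{\uK}{\underline K}
\newcommand{\uC}{\underline C}

\begin{document}

\title[When are local bounds copulas?]{When are local bounds copulas? Correlation coefficients and the exact region for mixtures of the classical measures of concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pointwise bounds of the set of bivariate copulas with a prescribed value of Spearman's rho, Kendall's tau or Blomqvist's beta are copulas. For Gini's gamma and Spearman's footrule they can be proper quasi-copulas. We ask what decides between these outcomes. We prove that all bounds for Pearson's correlation are copulas if both margins have finite variance and densities with convex reciprocals. This covers van der Waerden's coefficient. In the other direction, a measure of concordance of degree one has a bound that is not a copula if its generating measure is not absolutely continuous with respect to the product of its margins, or has an atom away from the centre of the square. Finally, all bounds for a convex combination $t_\rho\rho+t_\tau\tau+t_\beta\beta+t_\gamma\gamma$ of the four classical measures are copulas if and only if $t_\gamma=0$ and $3t_\rho t_\beta\leqslant 2t_\tau^2$.
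\end{abstract}

\keywords{Copula; quasi-copula; local bounds; measures of concordance; Pearson's correlation; convex measures}
\subjclass[2020]{Primary: 62H05; Secondary: 60E15, 62H20}

\maketitle

\section{Introduction}

Often all that is known about the dependence of two random variables is the value of one coefficient. The copulas compatible with this value lie between their pointwise infimum and supremum, called the \textit{local bounds}. If a local bound is itself a copula, it is a model: it can be simulated, and expectations can be taken with respect to it. In general it is only a quasi-copula, and it may assign negative mass to a rectangle.

The bounds for Spearman's rho and Kendall's tau \cite{NQRU} and for Blomqvist's beta \cite{NeUb} are copulas. Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c \cite{KKMO} discovered that the pattern breaks for two other standard coefficients. The upper bound is a proper quasi-copula for Spearman's footrule at values in $(-\frac12,\frac14)$ and for Gini's gamma at values in $(-1,0)$; for the latter coefficient see also \cite{Ub}. In each of these cases the answer was read off an explicit formula for the bound. This leaves a question: \textit{which property of a coefficient makes its local bounds copulas?}

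The closest general result that we know is due to Tankov \cite{Tan}. He describes the bounds implicitly for every continuous monotone functional, gives a functional for which they are not copulas, and computes them numerically for a linear correlation. Conditions under which bounds are copulas are given in \cite{Tan,BJV,BLMZ,LuPa} for a different constraint, namely prescribed values of the copula on a set. We are not aware of earlier conditions of this kind for a class of correlation or concordance coefficients.

We denote by $\CC$ the set of bivariate copulas, ordered pointwise, and by $\II$ the unit interval. We write $W(u,v)=(u+v-1)^+$, $M(u,v)=\min\{u,v\}$ and $\Pi(u,v)=uv$. The reflection of $C$ is $C^\sigma(u,v)=v-C(1-u,v)$. A \textit{quasi-copula} satisfies the boundary conditions of a copula and is nondecreasing and $1$-Lipschitz in each variable. It is \textit{proper} if it is not $2$-increasing. The infimum and the supremum of a nonempty set of copulas are quasi-copulas \cite{NQRU2}. We say that a coefficient \textit{has copula bounds} if both of its local bounds are copulas for every value in its range.

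Sections 2 and 3 contain preliminaries and a formula for the mixed derivative of a local bound. The first main result is Theorem \ref{thm:pearson} in Section 4: Pearson's correlation has copula bounds if the margins have finite variances and densities with convex reciprocals. Theorem \ref{thm:sharp} shows in what sense this convexity is necessary. The second main result, Theorem \ref{thm:obstr} in Section 5, gives two obstructions for measures of concordance of degree one, and the first of them explains the behaviour of Gini's gamma. In Section 6 we find the exact region of those mixtures of rho, tau, beta and gamma that have copula bounds. It turns out that every proper mixture of rho and beta fails, and that adding enough tau repairs it.

\section{Preliminaries on measures of concordance}

A \textit{measure of concordance} \cite{Scar} is a map $\kappa:\CC\to[-1,1]$ that is monotone, continuous under uniform convergence and invariant under transposition, and that satisfies $\kappa(M)=1$ and $\kappa(C^\sigma)=-\kappa(C)$. The classical examples are
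\begin{align*}
\rho(C)&=12\int_{\II^2}C\dd u\dd v-3, & \tau(C)&=4\int_{\II^2}C\dd C-1,\\
\beta(C)&=4C\left(\tfrac12,\tfrac12\right)-1, & \gamma(C)&=4\int_0^1\big(C(t,t)+C(t,1-t)\big)\dd t-2.
\end{align*}
Convex combinations of measures of concordance are again measures of concordance.

A measure of concordance is of \textit{degree one} if it is affine on $\CC$. By \cite[Theorem 1]{EdTa} (see also \cite{EMT2}), it then has the form
\begin{equation}\label{eq:deg1}
\kappa(C)=\int (C-\Pi)\dd\mu
\end{equation}
for a unique Borel measure $\mu$ on $(0,1)^2$ that is invariant under the eight symmetries of the square. We call $\mu$ the \textit{generating measure}. Let $\lambda$ be the Lebesgue measure on the square, $\delta$ the unit mass at its centre, and $\lambda_M,\lambda_W$ the uniform distributions on its two diagonals. Then $\rho$, $\beta$ and $\gamma$ are generated by $12\lambda$, $4\delta$ and $4(\lambda_M+\lambda_W)$, respectively.

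Pearson's correlation has a similar form. Let $F_1,F_2$ be distribution functions with finite variances. Suppose that $F_i$ has a density $f_i$ that is positive and continuous on an open interval and zero outside it. Put
\[
w_i=(F_i^{-1})'=1/(f_i\circ F_i^{-1}).
\]
By Hoeffding's covariance formula, the correlation $\kappa_{F_1,F_2}(C)$ of a vector with margins $F_1,F_2$ and copula $C$ is given by \eqref{eq:deg1}, where $\mu$ has a density proportional to $w_1(u)w_2(v)$. If $F_1=F_2$ is symmetric, this is a measure of concordance, called a \textit{transformed rank correlation} \cite{HoKo}. The uniform law gives Spearman's rho, and the normal law gives van der Waerden's coefficient.

Every measure $\mu$ in this paper is a Borel measure on $(0,1)^2$ with $\int(M-W)\dd\mu<\infty$. In particular, it is finite on compact sets. By its \textit{margins} $\mu_1,\mu_2$ we mean the margins of the finite measure $(M-W)\mu$, which has the same null sets as $\mu$.

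\section{Preliminaries on local bounds}

Let $\kappa:\CC\to\mathbb R$ be continuous and monotone. For $k\in[\kappa(W),\kappa(M)]$ we denote by $\uK_k$ and $\oK_k$ the pointwise infimum and supremum of $\{C\in\CC:\kappa(C)=k\}$. The bound $\uK_k$ is the reflection of the upper bound for the functional $C\mapsto-\kappa(C^\sigma)$ at the value $-k$. For a measure of concordance this means that $\uK_k=\oK{}_{-k}^{\,\sigma}$, and its bounds are also symmetric and radially symmetric \cite[Section 3]{KKMO}. So we may concentrate on upper bounds.

For $(a,b)\in(0,1)^2$ and $W(a,b)\leqslant d\leqslant M(a,b)$, the least copula with the value $d$ at $(a,b)$ is \cite[Theorem 3.2.3]{Nel}
\[
\uC_{a,b,d}(u,v)=\max\{W(u,v),\ d-(a-u)^+-(b-v)^+\}.
\]
We put $G(a,b,d)=\kappa(\uC_{a,b,d})-\kappa(W)$. This function is continuous, nondecreasing in $d$, and zero at $d=W(a,b)$. The following lemma is the method of \cite{NQRU}, stated for general functionals in \cite[Theorem 2]{Tan}.

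\begin{lemma}\label{lem:implicit}
If $c=k-\kappa(W)$, then
\[
\oK_k(a,b)=\max\{d\in[W(a,b),M(a,b)]:G(a,b,d)\leqslant c\}.
\]
\end{lemma}

\begin{proof}
If $\kappa(C)=k$ and $C(a,b)=d$, then $\uC_{a,b,d}\leqslant C$, so $G(a,b,d)\leqslant c$. Conversely, if $G(a,b,d)\leqslant c$, then some convex combination $C$ of $\uC_{a,b,d}$ and $M$ has $\kappa(C)=k$, and $C(a,b)\geqslant d$.
\end{proof}

Throughout the paper we write
\[
x=a-d,\qquad y=b-d,\qquad e=1-a-b+d,
\]
so that $d,x,y,e$ are the masses of the four quadrants at $(a,b)$. Let $\Omega$ be the open tetrahedron of triples $(a,b,d)$ for which all four are positive. If $c>0$ and $d=\oK_k(a,b)<M(a,b)$, then $(a,b,d)\in\Omega$ and $G(a,b,d)=c$. If $c=0$ and $G>0$ on $\Omega$, then $\oK_k=W$.

We say that $\mu$ \textit{represents} $\kappa$ if, for all $a,b,d$,
\begin{equation}\label{eq:G}
\begin{split}
G(a,b,d)&=\int(\uC_{a,b,d}-W)\dd\mu\\
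&=\int\big(d-(a-u)^+-(b-v)^+-W(u,v)\big)^+\dd\mu(u,v).
\end{split}
\end{equation}
A functional of the form \eqref{eq:deg1} is represented by its own measure. On $\Omega$ the integrand is positive exactly on the hexagon
\[
H=\{(u,v):x<u<1-y,\ \ y<v<1-x,\ \ 1-e<u+v<1+d\},
\]
whose closure lies in $(0,1)^2$. The lines $u=a$ and $v=b$ cut $H$ into four pieces:
\begin{itemize}
\item the triangle $H_{00}$ with vertices $(a,b)$, $(x,b)$, $(a,y)$;
\item the triangle $H_{11}$ with vertices $(a,b)$, $(1-y,b)$, $(a,1-x)$;
\item the rectangles $H_{01}=(x,a)\times(b,1-x)$ and $H_{10}=(a,1-y)\times(y,b)$.
\end{itemize}

Whether a bound is a copula can be checked locally and away from $M$.

\begin{lemma}\label{lem:local}
Let $K$ be a quasi-copula that is $2$-increasing in a neighbourhood of each point where $K<M$. Then $K$ is a copula.
\end{lemma}

\begin{proof}
Let $N$ be $2$-increasing, nondecreasing and $1$-Lipschitz in each variable on a rectangle, and let $\varepsilon>0$. We claim that $N'=\min\{N,u-\varepsilon\}$ has the same properties. Only the volume of a subrectangle $[u_1,u_2]\times[v_1,v_2]$ needs attention. If $N(u_1,v_1)\geqslant u_1-\varepsilon$, then $N'$ is constant on the left edge, so the volume is nonnegative. If $N(u_2,v_2)\geqslant u_2-\varepsilon$, then $N'$ has slope $1$ on the top edge, with the same conclusion. Otherwise $N'=N$ at these two corners and $N'\leqslant N$ at the other two, so the $N'$-volume is at least the $N$-volume.

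Applying the claim in both variables, we see that $\min\{K,M-\varepsilon\}$ is $2$-increasing near each point where $K<M$. Near any other point it equals $M-\varepsilon$. By compactness and additivity of volumes it is $2$-increasing on $\II^2$. Now let $\varepsilon\to0$.
\end{proof}

For a $C^2$ function $G(a,b,d)$, with subscripts $a,b,d$ denoting partial derivatives, define
\begin{gather*}
P_0=-G_a,\qquad P_1=G_d+G_a,\qquad Q_0=-G_b,\qquad Q_1=G_d+G_b,\\
n_{00}=G_{ab},\qquad n_{01}=-G_{ad}-G_{ab},\qquad n_{10}=-G_{bd}-G_{ab},\\
n_{11}=G_{dd}+G_{ad}+G_{bd}+G_{ab},
\end{gather*}
and
\begin{equation}\label{eq:Delta}
\Delta=n_{01}P_1Q_0+n_{10}P_0Q_1-n_{00}P_1Q_1-n_{11}P_0Q_0 .
\end{equation}
If $G_d>0$, then the solution $d=K(a,b)$ of $G=c$ has $K_a=p=P_0/G_d$ and $K_b=q=Q_0/G_d$. A second differentiation gives
\[
G_dK_{ab}=-(G_{ab}+qG_{ad}+pG_{bd}+pqG_{dd}).
\]
In terms of the quantities above this reads
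\begin{equation}\label{eq:mixed}
K_{ab}=\Delta/G_d^{\,3}.
\end{equation}

\begin{proposition}\label{prop:crit}
Let $\kappa$ be represented by a measure $\mu$ with a positive continuous density $f$. Then $G$ is $C^2$ on $\Omega$. With $m_{ij}=\mu(H_{ij})$ we have $P_i=m_{i0}+m_{i1}$, $Q_j=m_{0j}+m_{1j}$ and
\begin{align*}
n_{00}&=\int_y^b f(1-e-v,v)\dd v, & n_{01}&=\int_b^{1-x}f(x,v)\dd v+\int_x^a f(u,1-x)\dd u,\\
n_{11}&=\int_b^{1-x} f(1+d-v,v)\dd v, & n_{10}&=\int_y^b f(1-y,v)\dd v+\int_a^{1-y} f(u,y)\dd u.
\end{align*}
All upper bounds for $\kappa$ are copulas if and only if $\Delta\geqslant0$ on $\Omega$.
\end{proposition}

\begin{proof}
The integrand in \eqref{eq:G} is Lipschitz in $(a,b,d)$, so by dominated convergence
\[
G_d=\mu(H),\qquad G_a=-\mu(H\cap\{u<a\}),\qquad G_b=-\mu(H\cap\{v<b\}).
\]
These are integrals of $f$ over polygons whose sides move affinely, so they are $C^1$. The four integrals in the statement are the integrals of $f$ over the parts of the boundary of $H$ that belong to the four pieces.

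Increasing $d$ moves all six sides outwards. Increasing $a$ moves the outer sides of $H_{00}$ and $H_{01}$ inwards, and increasing $b$ does the same for $H_{00}$ and $H_{10}$. Hence $G_{dd}$ is the sum of the four integrals, $-G_{ad}$ is the sum of those labelled $00$ and $01$, and $-G_{bd}$ is the sum of those labelled $00$ and $10$. Only one side of $H\cap\{u<a\}$ moves with $b$, so $G_{ab}$ is the integral labelled $00$. This proves the formulas.

Since $G_d>0$, every point of $\Omega$ lies on the graph of some $\oK_k$. The last statement now follows from \eqref{eq:mixed} and Lemmas \ref{lem:implicit} and \ref{lem:local}.
\end{proof}

Thus the four sides of the hexagon that are parallel to the axes contribute positive mass to the bound, and the two slanted sides contribute negative mass.

\section{Local bounds for Pearson's correlation}

We call a distribution on the line \textit{convex} if it has a density $f$ that is positive on an open interval and zero outside it, with $1/f$ convex on that interval. These are the absolutely continuous convex measures of Borell \cite{Bor}. For smooth $f$ the identity $(\log w)'\circ F=(1/f)'$ shows that the condition means that $w=(F^{-1})'$ is log-convex.

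\begin{theorem}\label{thm:pearson}
Let $F_1$ and $F_2$ be convex distributions with finite variances. Then $\kappa_{F_1,F_2}$ has copula bounds. Moreover, each bound has a positive continuous density on the set where it lies strictly between $W$ and $M$.
\end{theorem}

We list some consequences first and prove the theorem afterwards.

\begin{corollary}\label{cor:pearson}
\begin{enumerate}[(i)]
\item Van der Waerden's coefficient has copula bounds.
\item Let each of $F_1,F_2$ be a distribution with a log-concave density, a Student distribution with more than two degrees of freedom, a Pareto distribution with index greater than two, or a lognormal distribution with parameter $\sigma\leqslant2$. Then, for every attainable $k$, the pointwise infimum and supremum of all joint distribution functions with these margins and correlation $k$ are distribution functions.
\end{enumerate}
\end{corollary}

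\begin{proof}
A log-convex function is convex, which settles log-concave densities and hence (i). In the Student and Pareto cases $1/f$ is proportional to $(1+z^2/\nu)^{(\nu+1)/2}$ and $z^{\alpha+1}$, respectively, and both are convex. In the lognormal case, after rescaling, $1/f$ is proportional to $\exp h(\log z)$ with $h(t)=t+t^2/(2\sigma^2)$. Its second derivative has the sign of $(h'-\frac12)^2-\frac14+\sigma^{-2}$, which is nonnegative for $\sigma\leqslant 2$. Now apply Theorem \ref{thm:pearson} and Sklar's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pearson}]
The class of convex distributions is closed under $z\mapsto -z$, so it suffices to treat upper bounds. A constant factor in $\mu$ does not affect the sign of $\Delta$, so we take $f(u,v)=w_1(u)w_2(v)$. Fix a point of $\Omega$ and put
\[
A_0=\int_x^a w_1,\quad A_1=\int_a^{1-y}w_1,\quad B_0=\int_y^b w_2,\quad B_1=\int_b^{1-x}w_2,
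\]
\[
\xi_0=\frac{w_1(x)}{A_0},\quad \xi_1=\frac{w_1(1-y)}{A_1},\quad \zeta_0=\frac{w_2(y)}{B_0},\quad \zeta_1=\frac{w_2(1-x)}{B_1}.
\]
Then $m_{01}=A_0B_1$, $m_{10}=A_1B_0$, $n_{01}=A_0B_1(\xi_0+\zeta_1)$ and $n_{10}=A_1B_0(\xi_1+\zeta_0)$. Define $\theta,\eta\in(0,1)$ and $\nu_0,\nu_1>0$ by
\[
m_{00}=\theta A_0B_0,\quad m_{11}=\eta A_1B_1,\quad n_{00}=\nu_0A_0B_0,\quad n_{11}=\nu_1A_1B_1,
\]
and let
\[
r=\frac{\theta A_0+A_1}{A_0+\eta A_1},\qquad s=\frac{\theta B_0+B_1}{B_0+\eta B_1}.
\]
We have $Q_0/Q_1=rB_0/B_1$ and $P_0/P_1=sA_0/A_1$. Therefore \eqref{eq:Delta} becomes
\begin{equation}\label{eq:Phi}
\frac{\Delta}{P_1Q_1A_0B_0}=(\xi_0+\zeta_1)\,r+(\xi_1+\zeta_0)\,s-\nu_0-\nu_1rs .
\end{equation}
So far we have not used convexity.

Let $z_-,z_0,z_+$ be the values of $F_1^{-1}$ at $x,a,1-y$, so that $A_0=z_0-z_-$ and $A_1=z_+-z_0$. For $u\in[x,a]$ put $z=F_1^{-1}(u)$. Since $w_1(u)=1/f_1(z)$ is convex in $z$, and since $(z-z_-)A_1\leqslant (z_+-z)A_0$, we get
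\[
w_1(u)\leqslant\frac{(z_+-z)A_0\xi_0+(z-z_-)A_1\xi_1}{A_0+A_1}
\leqslant\frac{A_0(\xi_0+\xi_1)}{A_0+A_1}\int_u^{1-y}w_1 .
\]
Put $u=1-e-v$, multiply by $w_2(v)$ and integrate over $v\in(y,b)$. The left-hand side gives $n_{00}$, and the double integral on the right is $Q_0=B_0(\theta A_0+A_1)$. Hence
\[
\nu_0\leqslant(\xi_0+\xi_1)\frac{\theta A_0+A_1}{A_0+A_1}<(\xi_0+\xi_1)\,r .
\]
We may exchange the two variables in this argument. We may also apply the map $(u,v)\mapsto(1-u,1-v)$, which exchanges the indices $0$ and $1$ and replaces $r,s$ by $1/r,1/s$. Altogether,
\[
\nu_0<(\xi_0+\xi_1)\,r,\quad \nu_0<(\zeta_0+\zeta_1)\,s,\quad
\nu_1<\frac{\xi_0+\xi_1}{r},\quad \nu_1<\frac{\zeta_0+\zeta_1}{s}.
\]
If $r\leqslant s$ we use the first and the fourth inequality, and otherwise the second and the third. In both cases
\[
\nu_0+\nu_1rs<(\xi_0+\xi_1+\zeta_0+\zeta_1)\min\{r,s\}.
\]
By \eqref{eq:Phi} we have $\Delta>0$ on $\Omega$. Proposition \ref{prop:crit} and \eqref{eq:mixed} complete the proof.
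\end{proof}

Convexity is preserved when $w$ is replaced by a positive power of $w$. The next result shows that, among smooth symmetric laws, no other $w$ has copula bounds for all its powers.

\begin{theorem}\label{thm:sharp}
Let $g\in C^2(\II)$ satisfy $g(1-u)=g(u)$. For $N>0$ let $\kappa_N$ be the transformed rank correlation with $w_1=w_2=\exp(Ng)$. If $g$ is convex, then every $\kappa_N$ has copula bounds. If $g$ is not convex, then $\kappa_N$ does not have copula bounds for any sufficiently large $N$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{thm:pearson}. Suppose that $g$ is not convex. By symmetry there is an interval $[x,x+2d]\subset(0,1)$ on which
\[
-k_2\leqslant g'\leqslant-k_1<0\qquad\text{and}\qquad g''\leqslant-j<0
\]
for some constants $k_1,k_2,j$. Take $a=x+d$ and $b=1-a$, so that $e=d$ and $(a,b,d)\in\Omega$.

The reflection $(u,v)\mapsto(1-v,1-u)$ preserves $H$ and $\mu$. In the notation of \eqref{eq:Phi} this gives $B_i=A_{1-i}$, $\zeta_i=\xi_{1-i}$, $\theta=\eta$, $\nu_0=\nu_1$ and $s=1/r$. So $\Delta$ has the sign of
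\begin{equation}\label{eq:sign}
\xi_0r+\xi_1/r-\nu_0 .
\end{equation}
Consider the probability densities $p(t)=w_1(x+t)/A_0$ and $q(t)=w_1(a+t)/A_1$ on $[0,d]$. Then
\[
\xi_0=p(0),\quad \xi_1=q(d),\quad \nu_0=\int_0^d pq,\quad \theta=\int_0^d q(t)\int_t^d p(t')\dd t'\dd t .
\]
The bounds on $g'$ show that $p(0)$ and $q(0)$ are at least $Nk_1$ and are $O(N)$. For large $N$ they also give $p,q\geqslant c_1N$ on $[0,2/N]$, where $c_1=k_1\exp(-2k_2)$. In particular $\theta\geqslant c_1^2$. Moreover, $A_1/A_0$ and $q(d)/q(0)$ are at most $\exp(-Nk_1d)$. Since $\theta\leqslant r\leqslant\theta+A_1/A_0$, we obtain
\[
\xi_0r+\xi_1/r=\xi_0\theta+o(1)\qquad(N\to\infty).
\]

The bound on $g''$ gives $p(0)p(t+t')\leqslant p(t)p(t')\exp(-Njtt')$ for $t+t'\leqslant d$. Consequently
\[
\nu_0-\xi_0\theta\geqslant\int_0^d\!\!\int_0^d q(t)p(t)p(t')\big(1-\exp(-Njtt')\big)\dd t'\dd t .
\]
The square $[1/N,2/N]^2$ alone contributes at least $c_1^3N(1-\exp(-j/N))$, which tends to $c_1^3j>0$. So \eqref{eq:sign} is negative for large $N$, and Proposition \ref{prop:crit} applies.
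\end{proof}

For $g(u)=\cos 2\pi u$ the corresponding margins are symmetric and unimodal. Thus unimodality cannot replace convexity in Theorem \ref{thm:pearson}.

\section{Local bounds for measures of degree one}

The measures in the previous section are products. We now show that a weak form of this property is necessary for every measure of concordance of degree one.

\begin{theorem}\label{thm:obstr}
Let $\kappa$ be a measure of concordance of degree one with generating measure $\mu$.
\begin{enumerate}[(a)]
\item If $\mu$ is not absolutely continuous with respect to $\mu_1\otimes\mu_2$, then there is $\varepsilon>0$ such that $\oK_k$ and $\uK_{-k}$ are proper quasi-copulas for all $k\in(-1,-1+\varepsilon)$.
\item If $\mu$ has an atom other than $(\frac12,\frac12)$, then $\oK_k$ and $\uK_{-k}$ are proper quasi-copulas for some $k$.
\end{enumerate}
\end{theorem}

Here are three consequences.

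\begin{corollary}\label{cor:obstr}
\begin{enumerate}[(i)]
\item If the generating measure of $\kappa$ is a multiple of the measure of a copula $A$, as in \cite{EMT1}, and $\kappa$ has copula bounds, then $A$ is absolutely continuous.
\item If $\kappa$ is any measure of concordance of degree one and $0<t\leqslant1$, then $t\gamma+(1-t)\kappa$ does not have copula bounds.
\item Blomqvist's beta is the only measure of concordance of degree one that has a purely atomic generating measure and copula bounds.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) the measure $\mu_1\otimes\mu_2$ is equivalent to $\lambda$. By Fubini's theorem, the restriction of any product measure to the diagonal is concentrated on a countable set, so it cannot dominate $\lambda_M$. This gives (ii). Statement (iii) follows from Theorem \ref{thm:obstr}(b) and the fact that $\beta$ has copula bounds \cite{NeUb}.
\end{proof}

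Part (a) of the theorem comes from the behaviour of $\oK_k$ near the least value of $\kappa$. For $a,b>0$ with $a+b<1$ let
\[
T(a,b)=\mu\{(u,v):u\geqslant a,\ v\geqslant b,\ u+v\leqslant1\}.
\]
This function is finite and nonincreasing in each variable. The next lemma assumes no symmetry of $\mu$.

\begin{lemma}\label{lem:edge}
Let $\kappa$ be represented by $\mu$. Suppose that $\oK_k$ is a copula for a sequence of values $k>\kappa(W)$ that converges to $\kappa(W)$. Then:
\begin{enumerate}[(i)]
\item The function $1/T$ is $2$-increasing on the set where $T>0$.
\item If $T(a_0,b_0)>0$, then $\mu\ll\mu_1\otimes\mu_2$ on $(0,a_0)\times(0,b_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:G} and monotone convergence, $G(a,b,d)/d$ decreases to $T(a,b)$ as $d\downarrow0$. Let $T(a,b)>0$ and $c=k-\kappa(W)>0$. Lemma \ref{lem:implicit} gives $0<\oK_k(a,b)\leqslant c/T(a,b)$, so $G(a,b,\oK_k(a,b))=c$ for small $c$. Hence $\oK_k(a,b)/c\to1/T(a,b)$ as $c\downarrow 0$, which proves (i).

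For (ii), fix $0<\varepsilon<\min\{a_0,b_0\}$ and a rectangle $R=[a,a')\times[b,b')$ in $[\varepsilon,a_0)\times[\varepsilon,b_0)$. Write
\[
T(a',b')=T_0,\qquad T(a,b')=T_0+A,\qquad T(a',b)=T_0+B .
\]
Then $T(a,b)=T_0+A+B+\mu(R)$, and (i) gives
\begin{align*}
\frac{\mu(R)}{T(a,b)^2}&\leqslant\frac1{T_0+A+B}-\frac1{T(a,b)}\\
&\leqslant\frac1{T_0}-\frac1{T_0+A}-\frac1{T_0+B}+\frac1{T_0+A+B}\leqslant\frac{2AB}{T_0^3}.
\end{align*}
On the triangle that defines $T(\varepsilon,\varepsilon)$ we have $M-W\geqslant\varepsilon$. So $A\leqslant\mu_1([a,a'))/\varepsilon$ and $B\leqslant\mu_2([b,b'))/\varepsilon$. It follows that
\[
\mu(R)\leqslant\frac{2\,T(\varepsilon,\varepsilon)^2}{\varepsilon^2\,T(a_0,b_0)^3}\,(\mu_1\otimes\mu_2)(R).
\]
This inequality extends from rectangles to all Borel subsets of $[\varepsilon,a_0)\times[\varepsilon,b_0)$. Letting $\varepsilon\to0$ proves (ii).
\end{proof}

Spearman's footrule is represented by $6\lambda_M$. So Lemma \ref{lem:edge}(ii) also explains why its upper bounds fail to be copulas near $-\frac12$, as found in \cite{KKMO}.

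\begin{proof}[Proof of Theorem \ref{thm:obstr}]
By reflection it suffices to consider $\oK_k$.

(a) Suppose that no such $\varepsilon$ exists, so that Lemma \ref{lem:edge} applies. Let $\mu^s$ be the singular part of $\mu$ with respect to $\mu_1\otimes\mu_2$, and let $S$ be its support. We show that $\mu^s=0$.

Both $\mu$ and $\mu_1\otimes\mu_2$ are invariant under the symmetries of the square, hence so are $\mu^s$ and $S$. Moreover, $\mu^s$ vanishes on every vertical line. Indeed, if $\{u\}\times Z$ is null for $\mu_1\otimes\mu_2$, then $\mu_1(\{u\})=0$ or $\mu_2(Z)=0$, and in either case the set is null for $\mu$. The same holds for horizontal lines.

The set $S$ contains no two points $(u,v)$ and $(u',v')$ with $u<u'$, $v<v'$ and $u'+v'<1$. Otherwise we could choose $a_0\in(u,u')$ and $b_0\in(v,v')$. Then $T(a_0,b_0)>0$, and by Lemma \ref{lem:edge}(ii) the measure $\mu^s$ would vanish near $(u,v)$.

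The triangle $L=\{(u,v):0<u<v<1-u\}$ lies below the line $u+v=1$ and is preserved by $v\mapsto1-v$. By the previous paragraph and its reflected version, any two points of $S\cap L$ have a common coordinate. Hence $S\cap L$ lies in one horizontal or vertical line, and $\mu^s(L)=0$. The segment $\{(t,t):0<t<\frac12\}$ contains at most one point of $S$, so it is null as well. The images of $L$ and of this segment under the symmetries, together with the centre, cover $(0,1)^2$. Therefore $\mu^s=0$.

(b) We first find a point of $\Omega$ such that
\begin{enumerate}[(1)]
\item an atom lies in the relative interior of the slanted side of $H_{00}$;
\item $P_1=\mu(H\cap\{u>a\})$ and $Q_1=\mu(H\cap\{v>b\})$ are positive;
\item the lines $u=a$, $v=b$ and the other five sides of $H$ are $\mu$-null.
\end{enumerate}
For an atom $(u_1,v_1)$ with $u_1+v_1<1$, and for $0<p<u_1$ and $0<q<v_1$, take
\[
a=u_1+q,\qquad b=v_1+p,\qquad d=p+q .
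\]
Then $x=u_1-p$, $y=v_1-q$ and $e=1-u_1-v_1$, and (1) holds. Only countably many lines of a given direction have positive mass. So (3) holds as soon as each of $p$, $q$, $p+q$ avoids a countable set. It remains to obtain (2) for a nonempty open set of pairs $(p,q)$.

By symmetry there is an atom $(u_0,v_0)$ with $u_0\leqslant v_0\leqslant\frac12$ and $u_0<\frac12$. If $u_0=v_0$, take $(u_1,v_1)=(u_0,u_0)$ and $p,q$ small. The atoms $(u_0,1-u_0)$ and $(1-u_0,u_0)$ then lie in $H_{01}$ and $H_{10}$. If $u_0<v_0$, take $(u_1,v_1)=(u_0,1-v_0)$, so that $e=v_0-u_0<v_1$. Choose $0<p<\min\{u_0,e\}$ and $e-p<q<e$. The atom $(v_0,1-u_0)=(u_1+e,v_1+e)$ then lies in $H_{11}$. In both cases (2) holds.

Fix such a point. Put $c=G(a,b,d)$, $m=\mu(H)$, $P_0=m-P_1$ and $Q_0=m-Q_1$, and let $n>0$ be the mass of the slanted side of $H_{00}$. By (3) and dominated convergence in \eqref{eq:G}, as $\varepsilon\downarrow0$,
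\[
G(a+\varepsilon\xi,b+\varepsilon\zeta,d+\varepsilon h)=c+\varepsilon\big(mh-P_0\xi-Q_0\zeta+n(h-\xi-\zeta)^+\big)+o(\varepsilon).
\]
The expression in parentheses is strictly increasing in $h$, and it vanishes at
\[
h^*(\xi,\zeta)=\frac{P_0\xi+Q_0\zeta}{m}+\frac{n}{m(m+n)}\min\{0,\,P_1\xi+Q_1\zeta\}.
\]
Let $k=c-1$. Since $G$ is monotone in its last variable, Lemma \ref{lem:implicit} gives
\[
\oK_k(a+\varepsilon\xi,b+\varepsilon\zeta)=d+\varepsilon h^*(\xi,\zeta)+o(\varepsilon).
\]
The $\oK_k$-volume of the rectangle $[a,a+\varepsilon Q_1]\times[b-\varepsilon P_1,b]$ is therefore
\[
-\frac{nP_1Q_1}{m(m+n)}\,\varepsilon+o(\varepsilon),
\]
which is negative for small $\varepsilon$.
\end{proof}

\section{Mixtures of the four classical measures}

In this section we give a complete answer for the convex hull of $\rho$, $\tau$, $\beta$ and $\gamma$.

\begin{theorem}\label{thm:mix}
Let $\kappa=t_\rho\rho+t_\tau\tau+t_\beta\beta+t_\gamma\gamma$ with nonnegative weights that sum to one. Then $\kappa$ has copula bounds if and only if
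\begin{equation}\label{eq:region}
t_\gamma=0\qquad\text{and}\qquad 3\,t_\rho t_\beta\leqslant2\,t_\tau^2 .
\end{equation}
If \eqref{eq:region} fails, then $\oK_k$ and $\uK_{-k}$ are proper quasi-copulas for all $k>-1$ sufficiently close to $-1$.
\end{theorem}

\begin{proof}
The copula $\uC_{a,b,d}$ is a shuffle supported on four decreasing segments, of masses $x,d,e,y$. Two independent points drawn from it are concordant exactly when one lies on the second segment and the other on the third. Hence $\tau(\uC_{a,b,d})+1=4de$. Also
\[
\int(\uC_{a,b,d}-W)\dd\lambda_W=\int_0^1\big(\min\{d,e,t-x,1-y-t\}\big)^+\dd t=de .
\]
So $\tau$, although it is not of degree one, is represented by $4\lambda_W$. Put $r=12t_\rho$, $l=4t_\tau$ and $\omega=4t_\beta$. Then $\kappa$ is represented by
\[
\mu=r\lambda+l\lambda_W+\omega\delta+4t_\gamma(\lambda_M+\lambda_W),
\]
and the inequality in \eqref{eq:region} reads $r\omega\leqslant2l^2$.

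\textit{Necessity.} Suppose that $\oK_k$ is a copula for a sequence of values $k>-1$ converging to $-1$. If $t_\gamma>0$, then $T(\frac14,\frac14)>0$. But $\lambda_M$ is not absolutely continuous with respect to any product measure on $(0,\frac14)^2$, which contradicts Lemma \ref{lem:edge}(ii). So $t_\gamma=0$.

We may assume that $\omega>0$. For $a,b<\frac12$ and $z=1-a-b$ we have $T=\omega+lz+\frac r2z^2$, and hence
\[
\frac{\partial^2}{\partial a\,\partial b}\frac1T=\frac{2(l+rz)^2-rT}{T^3}.
\]
This is nonnegative by Lemma \ref{lem:edge}(i). Letting $z\to0$ gives $r\omega\leqslant2l^2$. This proves necessity and, by reflection, the last statement of the theorem.

\textit{Sufficiency.} Assume \eqref{eq:region}. If $r=l=0$, then $\kappa=\beta$, which is covered by \cite{NeUb}. So let $r+l>0$. For the measure $\lambda$ we have $G_d=\lambda(H)=2de+\frac12(d^2+e^2)$, and so $G=\frac12de(d+e)$. Therefore, for $\kappa$,
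\[
G=\Gamma+\omega\big(d-(a-\tfrac12)^+-(b-\tfrac12)^+\big)^+,\qquad \Gamma=\tfrac r2\,de(d+e)+l\,de .
\]
Regard $\Gamma$ as a function of the two variables $d$ and $e$. Its derivatives are
\begin{gather*}
D=\Gamma_d=e\big(l+rd+\tfrac r2e\big),\qquad E=\Gamma_e=d\big(l+re+\tfrac r2d\big),\\
N=\Gamma_{de}=l+r(d+e),\qquad \Gamma_{dd}=re,\qquad\Gamma_{ee}=rd .
\end{gather*}
On $\Omega$ we have $0<\frac12eN\leqslant D\leqslant eN$ and $0<\frac12dN\leqslant E\leqslant dN$. It follows that
\begin{equation}\label{eq:DE}
dD\leqslant2eE\qquad\text{and}\qquad eE\leqslant2dD .
\end{equation}

The function $G$ is positive on $\Omega$ and strictly increasing in $d$. By Lemmas \ref{lem:implicit} and \ref{lem:local}, it suffices to show that the local solutions of $G=c$ in $\Omega$ are $2$-increasing. Volumes are additive, so we may do this separately in each closed quarter of the square. Since the bounds are symmetric and radially symmetric, two quarters suffice.

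If $a,b\leqslant\frac12$, then $G=\Gamma+\omega d$. The quantities in \eqref{eq:Delta} are $P_0=Q_0=E$, $P_1=Q_1=D+\omega$, $n_{01}=n_{10}=N$, $n_{00}=rd$ and $n_{11}=re$. So
\[
\Delta=(D+\omega)\big(2NE-rd(D+\omega)\big)-reE^2 .
\]
Expanding, we find
\begin{align*}
2NE-rd(D+\omega)&=d\,(2l^2-r\omega)+rd\,\big(3l(d+e)+r(d^2+2de+\tfrac32e^2)\big)\\
&\geqslant rd\,(2ld+rd^2+2rde)=2rdE .
\end{align*}
By \eqref{eq:DE} this gives $\Delta\geqslant rE(2dD-eE)\geqslant0$.

If $a\leqslant\frac12\leqslant b$, then $G=\Gamma+\omega(\frac12-y)^+$. First replace the last term by a smooth convex nonincreasing function $\psi(y)$, and put $h=-\psi'(y)\geqslant0$. Then $P_0=E$, $P_1=D+h$, $Q_0=E+h$ and $Q_1=D$, while $n_{01}=N$, $n_{10}=N+\psi''$, $n_{00}=rd$ and $n_{11}=re$. Hence
\[
\Delta=\psi''DE+Nh^2+\big((N-rd)D+(N-re)E\big)h+\big(2NDE-rdD^2-reE^2\big).
\]
The first three terms are nonnegative, and by \eqref{eq:DE} the last one is at least $2lDE$. So the local solutions of $\Gamma+\psi=c$ are $2$-increasing.

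Now let $\psi$ converge uniformly to $\omega(\frac12-y)^+$. All these functions $\Gamma+\psi$, and their limit, are continuous and strictly increasing in $d$. So near any point of $\Omega$ on the limiting level set, the solutions exist on a common neighbourhood and converge to the solution of the limiting equation. That solution is therefore $2$-increasing as well.

Thus all upper bounds are copulas, and the lower bounds are their reflections.
\end{proof}

The three vertices $\rho$, $\tau$, $\beta$ of the region \eqref{eq:region} are the cases treated in \cite{NQRU,NeUb}. The region contains the edges from $\tau$ to $\rho$ and from $\tau$ to $\beta$, but no interior point of the edge from $\rho$ to $\beta$. In particular, the measures of concordance with copula bounds do not form a convex set, even among those of degree one.

The last example also shows that the two obstructions in Theorem \ref{thm:obstr} are not the only ones. The generating measure of $\frac12(\rho+\beta)$ has neither of them, yet this measure of concordance does not have copula bounds. We do not know whether Blomqvist's beta is the only measure of degree one with copula bounds whose generating measure is singular with respect to Lebesgue measure.

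\end{document}
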